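\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,mathrsfs}
\newtheorem{Tm}{{\bf Theorem}}[section]
\newtheorem{La}[Tm]{{\bf Lemma}}
\newtheorem{Pn}[Tm]{{\bf Proposition}}
\newtheorem{Dn}[Tm]{{\bf Definition}}
\newtheorem{Rk}[Tm]{{\bf Remark}}
\numberwithin{equation}{section}
\def\N{\mathbb N}
\def\C{\mathbb C}
\def\z{\zeta}
\def\fR{\mathfrak R}
\def\sO{\mathscr O}
\def\sH{\mathscr H}
\def\cX{\mathcal X}
\def\cY{\mathcal Y}
\def\cP{\mathcal P}
\def\bG{\mathbf G}
\def\bH{\mathbf H}

\begin{document}
\title[Minimal realizations and the white noise space]
{Minimal realizations in the white noise space setting: when three Gaussian variables decide}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider state space systems whose coefficients are Kondratiev distributions, multiplied with the Wick product. A realization is minimal if its dimension is the rank $n$ of the Hankel matrix. When the minors of order $n-1$ of this matrix have no common factor, we prove that restriction to three generic Gaussian variables is a bijection on similarity classes of minimal realizations. Two variables do not suffice, and $n-1$ cannot be replaced by $n-2$. Under this weaker hypothesis, already with two inputs and two outputs, the existence problem encodes every finite system of polynomial equations over the Kondratiev space. We deduce that there is a system with square integrable coefficients which has a realization of dimension $n$ on every finite dimensional space of noises, and also a formal one, but none in the Kondratiev space.
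\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Continuing \cite{AL}, Alpay, Levanony and Pinhas developed in \cite{ALP} a state space theory for linear systems with random coefficients, in which all products are Wick products. They defined minimal realizations, and gave a sufficient condition for a given realization to be minimal. In this paper we ask when a minimal realization exists, how many there are, and how much of the randomness has to be examined in order to tell.

We begin by recalling the setting. The systems are
\begin{equation}\label{eq:sys}
\begin{split}
x_{j+1}&=A\lozenge x_j+B\lozenge u_j,\\
y_j&=C\lozenge x_j+D\lozenge u_j,
\end{split}
\end{equation}
with $N$ states, $q$ inputs and $p$ outputs. The entries belong to the Kondratiev space $S_{-1}$, which contains the white noise space $\mathcal W$ of square integrable random variables. The Hermite transform identifies $(S_{-1},\lozenge)$ with an integral domain $\fR$ of power series in $z=(z_1,z_2,\ldots)$. With boldface for Hermite transforms, the transfer function of \eqref{eq:sys} is
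\begin{equation}\label{eq:tf}
\sH(\z)=\mathbf D+\z\mathbf C(I_N-\z\mathbf A)^{-1}\mathbf B
=\mathbf D+\sum_{j=0}^\infty\z^{j+1}\mathbf h_j .
\end{equation}
Over any commutative ring $R$, a series of this form is called {\it rational}, and $(\mathbf A,\mathbf B,\mathbf C)$ is a {\it realization} of dimension $N$. Two realizations are {\it similar} if they differ by a change of basis in $GL_N(R)$. If $R$ is a domain, the {\it degree} $n$ of $\sH$ is the rank of the Hankel matrix $(\mathbf h_{i+j})_{i,j\ge0}$ over the quotient field. Every realization has dimension at least $n$, and we call it {\it minimal} if its dimension is $n$. We assume throughout that $n\geq1$.

\begin{Rk}
For $R=\fR$ these are exactly the $\fR$-minimal realizations of \cite[Definition 6.5]{ALP}. After clearing denominators, that definition asks for observability and controllability over the quotient field, which by Kalman's theorem \cite{KFA} means $N=n$.
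\end{Rk}

The guiding principle of \cite{ALP} is that properties of \eqref{eq:sys} can be read from its mean, obtained by setting $z=0$. For instance, a realization with a minimal mean is minimal \cite[Theorem 6.6]{ALP}. The mean cannot decide whether a minimal realization exists, since over $\C$ there always is one, while
\begin{equation}\label{eq:koszul}
\sH(\z)=\z\begin{pmatrix}0&-z_3&z_2\\ z_3&0&-z_1\\ -z_2&z_1&0\end{pmatrix}
\end{equation}
has none. It is then natural to keep a finite amount of noise. By a {\it noise space} we mean a finite dimensional space $E$ of rapidly decreasing sequences. The restriction $\sH|_E$ is rational over the ring $\sO(E)$ of convergent power series on $E$. For square integrable coefficients and $E$ spanned by real sequences, this restriction is the conditional expectation given $\dim E$ Gaussian variables. Whether such restrictions are enough turns out to depend on the following number.

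\begin{Dn}
Let $\sH$ be rational over $\fR$, of degree $n$. Its {\rm defect} is the least $\delta\ge0$ such that the minors of order $n-\delta$ of the Hankel matrix have no common non-invertible factor in $\fR$. (The minor of order $0$ is $1$.)
\end{Dn}

Informally, the defect is the largest drop of the McMillan degree of $\sH(\cdot,z)$ along a hypersurface through $z=0$. It places no restriction on drops along smaller sets, and in particular none on the mean. The word {\it generic} in the first theorem is explained in Definition \ref{dn:generic}.

\begin{Tm}\label{tm:three}
Let $\sH$ be rational over $\fR$, of degree $n$ and of defect at most one. For a generic three dimensional noise space $E$, the function $\sH|_E$ has degree $n$, and restriction is a bijection from the similarity classes of minimal realizations of $\sH$ over $\fR$ onto those of $\sH|_E$ over $\sO(E)$. These two sets are finite, and may be empty. Moreover, if $\sH$ has a realization of dimension $n$ over the ring of all formal power series in $z$, then it has one over $\fR$.
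\end{Tm}

The number three cannot be lowered; see Proposition \ref{pn:sharp}. If the defect is allowed to be two, the existence problem becomes as hard as solving arbitrary polynomial equations.

\begin{Tm}\label{tm:universal}
Let $\cP$ be a finite system of polynomial equations with coefficients in $\fR$. There is a $2\times2$ rational function of defect at most two which has a minimal realization over $\fR$ if and only if $\cP$ has a solution in $\fR$.
\end{Tm}

The size $2\times2$ is also optimal. As a consequence, the principle of \cite{ALP} fails at defect two even if all noise spaces are used together.

\begin{Tm}\label{tm:infinite}
There is a system \eqref{eq:sys} with two inputs, two outputs and coefficients in $\mathcal W$, whose transfer function $\sH$ has defect two and the following properties, $n$ being its degree.\\
$(1)$ For every noise space $E$, the function $\sH|_E$ has a realization of dimension $n$ over $\sO(E)$. It is minimal as soon as $E$ contains the first two coordinate vectors.\\
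$(2)$ $\sH$ has a realization of dimension $n$ over the ring of all formal power series in $z$.\\
$(3)$ $\sH$ has no realization of dimension $n$ over $\fR$.
\end{Tm}

Let us describe the earlier work. The results of \cite{ALP} were extended to other convolution algebras in \cite{AS}. Over Noetherian domains, Sontag \cite{So} described minimal realizations by lattices, and Rouchaleau and Sontag \cite{RS} characterized the rings over which they always exist. For polynomial rings over a field this is the case with two variables but not with three. For polynomial matrices, there are criteria which reduce certain factorization problems to the freeness of a module; see \cite{Wa,LWX}. Section \ref{sec:lattices} adapts these ideas. The ring $\fR$ is not Noetherian, and we know of no earlier result on the existence problem over it beyond the cases in Proposition \ref{pn:sharp} and the case where the mean has full degree.

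Theorem \ref{tm:three} rests on two restriction theorems for holomorphic germs on a Banach space. Their finite dimensional models are the local Bertini theorem \cite{Ch,Fl} and the theorem of Horrocks that splitting of a vector bundle on projective space is detected on a plane \cite{Ho}. In Theorem \ref{tm:universal}, equations are expressed by incidences, an idea which goes back to von Staudt; see \cite{Sh} for a universality theorem concerning tensor rank over a domain. Theorem \ref{tm:infinite} uses a linear equation over $\fR$ for which the conclusion of Artin's approximation theorem \cite{Ar} fails. It is obtained by iterating infinitely often a construction of ideals of large projective dimension from \cite{Mc,Be}. A different failure of Artin approximation in infinite dimension is given in \cite{Ro}.

Six sections follow this introduction. In Section \ref{sec:ring} we view $\fR$ as a ring of germs, and in Section \ref{sec:restriction} we prove the two restriction theorems. Section \ref{sec:lattices} relates realizations to lattices, and Section \ref{sec:one} contains the proof of Theorem \ref{tm:three}. Polynomial equations are encoded in Section \ref{sec:equations}. Theorems \ref{tm:universal} and \ref{tm:infinite} are proved in Section \ref{sec:two}.

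\section{The Kondratiev space as a ring of germs}\label{sec:ring}

We refer to \cite{HOUZ} for white noise analysis. Let $\ell$ be the set of finitely supported sequences of nonnegative integers. The space $\mathcal W$, taken here with complex scalars, has an orthogonal basis $(H_\alpha)_{\alpha\in\ell}$ with $\|H_\alpha\|^2=\alpha!$. The Wick product and the Hermite transform are given by $H_\alpha\lozenge H_\beta=H_{\alpha+\beta}$ and $H_\alpha\mapsto z^\alpha$. The variables $z_j$ correspond to independent standard Gaussian variables. Put $(2\N)^\alpha=\prod_j(2j)^{\alpha_j}$. The ring $\fR$ consists of the series $\sum f_\alpha z^\alpha$ such that $\sum|f_\alpha|^2(2\N)^{-k\alpha}<\infty$ for some $k$. Since
\[
\sum_{\alpha\in\ell}(2\N)^{-2\alpha}=\prod_{j\ge1}\bigl(1-(2j)^{-2}\bigr)^{-1}<\infty,
\]
an equivalent condition is that, for some $c$ and $k$,
\begin{equation}\label{eq:growth}
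|f_\alpha|\le c\,(2\N)^{k\alpha},\qquad\alpha\in\ell .
\end{equation}

For a complex Banach space $\cX$, let $\sO(\cX)$ be the ring of germs of holomorphic functions at $0$. Its units are the germs which do not vanish at $0$. Let $\cX_k$ be the space of sequences with $(2j)^kz_j\to0$, normed by $\sup_j(2j)^k|z_j|$. Then $\mathfrak s=\bigcap_k\cX_k$ is the space of rapidly decreasing sequences.

\begin{La}\label{la:union}
$\fR$ is the increasing union of the rings $\sO(\cX_k)$.
\end{La}

{\bf Proof:} A series satisfying \eqref{eq:growth} converges absolutely and uniformly on the unit ball of $\cX_{k+2}$. Conversely, let $f$ be holomorphic and bounded by $c$ on the ball of radius $2^{-m}$ of $\cX_k$. By Cauchy's estimates its Taylor coefficients satisfy $|f_\alpha|\le c\,2^{m|\alpha|}(2\N)^{k\alpha}\le c\,(2\N)^{(k+m)\alpha}$. They determine $f$, because finite sequences are dense in $\cX_k$.
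\mbox{}\qed\medskip

Thus restriction to a noise space $E\subset\mathfrak s$ is a ring homomorphism $\fR\to\sO(E)$ which sends non-units to non-units.

We use the following results of Ramis \cite[Chapter I]{Ra}. Write $\cX=\C e\oplus\cX'$ with $\cX'$ closed, and let $x$ be the coordinate along $e$. A {\it Weierstrass polynomial} is a monic element of $\sO(\cX')[x]$ whose other coefficients vanish at $0$.

\begin{Tm}\cite{Ra}\label{tm:ramis}
The ring $\sO(\cX)$ is a unique factorization domain. If the restriction of $h\in\sO(\cX)$ to $\C e$ has finite order $\nu$ at $0$, then $h$ is a unit times a Weierstrass polynomial of degree $\nu$, and every germ is uniquely of the form $h\varphi+\rho$, with $\varphi\in\sO(\cX)$ and $\rho\in\sO(\cX')[x]$ of degree less than $\nu$.
\end{Tm}

As in finite dimension, it follows that a factorization of a Weierstrass polynomial in $\sO(\cX)$ is, up to units, a factorization into Weierstrass polynomials. By Gauss's lemma, a Weierstrass polynomial is square-free in $\sO(\cX)$ if and only if its discriminant is nonzero. We take the discriminant of the polynomial $1$ to be $1$.

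\begin{Dn}\label{dn:generic}
A statement holds for a {\rm generic} three dimensional subspace $E$ of $\cX$ (or of $\mathfrak s$) if it holds for the span of $e_1,e_2,e_3$ whenever these vectors are chosen in turn outside the zero sets of certain nonzero continuous polynomials. Each polynomial may depend on the vectors already chosen.
\end{Dn}

Finitely many generic statements hold together generically. In $\cX_k$ or $\mathfrak s$, a nonzero continuous polynomial does not vanish on all finite sequences of integers, so the $e_i$ can be taken of this kind.

The conditions which we impose all have the same form. If $h$ is a nonzero germ, then $h|_{\C e}\ne0$ as soon as the lowest homogeneous term of $h$ does not vanish at $e$. After choosing $e_1\neq0$ we fix a closed complement $\cX'$ of $\C e_1$, and replace $e_2,e_3$ by their projections on $\cX'$. After choosing $e_2\ne0$ we do the same with $\cX'=\C e_2\oplus\cX''$. This does not change $E$. Points of $\cX$ are then written $xe_1+ye_2+u$ with $u\in\cX''$, and $u=te_3$ on $E$.

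\section{Restriction to three variables}\label{sec:restriction}

In this section $\cX$ is a complex Banach space of dimension at least three.

\begin{Tm}\label{tm:primes}
Let $0\ne h\in\sO(\cX)$. For a generic three dimensional subspace $E$, the prime factors of $h$ restrict to primes of $\sO(E)$, and non-associate prime factors remain non-associate.
\end{Tm}

{\bf Proof:} We may assume that $h$ is square-free. Choose $e_1$ with $h|_{\C e_1}\ne0$. Up to units, $h$ and its prime factors are Weierstrass polynomials in $x$. Let $D\in\sO(\cX')$ be the discriminant of $h$. It is nonzero, and we choose $e_2$ with $D|_{\C e_2}\ne0$. The product of the distinct prime factors of $D$ is, up to a unit, a Weierstrass polynomial $D_1$ in $y$. Its discriminant $\Delta\in\sO(\cX'')$ is nonzero, and we choose $e_3$ with $\Delta|_{\C e_3}\ne0$.

The discriminant of $h|_E$ is nonzero, so $h|_E$ is square-free. It remains to show the following: if $\pi$ is a prime factor of $h$, and $\theta_0(x,y,t)$ is a Weierstrass polynomial dividing $\pi|_E$, then $\theta_0$ is $1$ or $\pi|_E$.

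Choose $r>0$ and a ball $\mathcal B\subset\cX''$ around $0$ so that all the coefficients above are holomorphic for $|y|<3r$ and $u\in\mathcal B$ (respectively $te_3\in\mathcal B$), and so that $D$ and $D_1$ have the same zeros there. After shrinking $\mathcal B$, all roots of $D_1(\cdot,u)$ lie in $|y|<r$. Over the set where $D\ne0$, the roots of $\pi$ form a finite unramified covering. This set contains $\mathcal A\times\mathcal B$, where $\mathcal A=\{r<|y|<3r\}$. The roots of $\theta_0(\cdot,y,0)$ form a subcovering over $\mathcal A\times\{0\}$. As $\mathcal B$ is contractible, it extends uniquely to a subcovering over $\mathcal A\times\mathcal B$. Let $\theta(x,y,u)$ be the monic polynomial in $x$ with these roots. Its coefficients are holomorphic on $\mathcal A\times\mathcal B$, and by uniqueness $\theta(x,y,te_3)=\theta_0(x,y,t)$.

Fix $u_0=t_0e_3\in\mathcal B$ with $\Delta(u_0)\ne0$. On a small ball $\mathcal B_0\subset\mathcal B$ around $u_0$ the roots of $D_1(\cdot,u)$ are distinct holomorphic functions of $u$. Hence
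\[
\Omega=\{(y,u):|y|<3r,\ u\in\mathcal B_0,\ D(y,u)\ne0\}
\]
is homeomorphic, over $\mathcal B_0$, to the product of $\mathcal B_0$ and the punctured disc lying over $u_0$. The roots of $\theta_0(\cdot,y,t_0)$ form a subcovering over this punctured disc. It extends over $\Omega$, and agrees over $\mathcal A\times\mathcal B_0$ with the subcovering defining $\theta$. So for $u\in\mathcal B_0$ the coefficients of $\theta$ extend holomorphically in $y$ to a punctured disc. They are bounded near the punctures, and therefore extend to $|y|<3r$.

The Laurent coefficients of negative index in $y$ of the coefficients of $\theta$ are holomorphic on $\mathcal B$. We have shown that they vanish on $\mathcal B_0$, so they vanish on $\mathcal B$. Thus $\theta\in\sO(\cX')[x]$. The remainder of the division of $\pi$ by $\theta$ vanishes on $\mathcal A\times\mathcal B$, hence identically. Since $\pi$ is prime, $\theta=1$ or $\theta=\pi$.
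\mbox{}\qed\medskip

For a matrix $T$ over $\sO(\cX)$ and a closed subspace $\cY$, let $\ker_{\cY}T$ be the module of columns $v$ over $\sO(\cY)$ such that $T|_{\cY}\,v=0$.

\begin{Tm}\label{tm:kernels}
Let $T$ be a matrix over $\sO(\cX)$. For a generic three dimensional subspace $E$ the following holds: if $\ker_ET$ is a free $\sO(E)$-module, then the restriction map $\ker_{\cX}T\to\ker_ET$ is onto.
\end{Tm}

{\bf Proof:} We first remove one variable, as in the proof of Oka's coherence theorem. Let $T$ have rank $r$ and $r+a$ columns. Let $h$ be a nonzero minor of order $r$, and choose $e_1$ with $h|_{\C e_1}\ne0$. For every closed subspace $\cY\subset\cX'$, the restriction of $T$ to $\C e_1\oplus\cY$ still has rank $r$. By Cramer's rule, the equation $Tv=0$ is equivalent there to
\[
hv'=T_1v''.
\]
Here $v'$ and $v''$ consist of $r$ and $a$ of the coordinates of $v$, and $T_1$ is a fixed matrix over $\sO(\cX)$. So the kernel is parametrized by those $v''$ for which $h$ divides $T_1v''$. Write $v''=h\varphi+\rho$ as in Theorem \ref{tm:ramis}. The vector $\varphi$ is arbitrary, and the condition on $\rho$ is that the remainder of $T_1\rho$ vanishes. This is a finite linear system for the coefficients of $\rho$, with a matrix $T'$ over $\sO(\cX')$. By uniqueness, division commutes with restriction to $\C e_1\oplus\cY$, so the same $T'$ serves for all $\cY$.

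Apply this step again to $T'$, with a suitable $e_2$, and let $P$ be the span of $e_1,e_2$. We obtain an integer $b$, a matrix $T''$ over $\sO(\cX'')$, and isomorphisms of vector spaces
\begin{equation}\label{eq:split}
\ker_{P\oplus\cY}T\cong\sO(P\oplus\cY)^a\oplus\sO(\C e_2\oplus\cY)^b\oplus\ker_{\cY}T''
\end{equation}
for all closed $\cY\subset\cX''$, which commute with restrictions. Let $T''$ have rank $r''$ and $r''+c$ columns. Choose $e_3$ so that $T''|_{\C e_3}$ has rank $r''$.

Assume now that $\ker_ET$ is free. Its rank is $a$. Its image $K$ in $\ker_PT$ is an $\sO(P)$-module with $a$ generators. By \eqref{eq:split} with $\cY=\C e_3$ and $\cY=0$, it has finite codimension in $\ker_PT$. Hence $K$ has rank $a$, and its generators form a basis. If $v\in\ker_PT$, then $x^mv$ and $y^mv$ belong to $K$ for some $m$. The coordinates of $v$ in that basis are thus fractions whose reduced denominators divide both $x^m$ and $y^m$. Therefore $v\in K$, and $\ker_ET\to\ker_PT$ is onto.

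By \eqref{eq:split}, evaluation at $0$ maps $\ker_{\C e_3}T''$ onto $\ker T''(0)$. The former is free of rank $c$ over the principal ideal domain $\sO(\C e_3)$. So $\dim\ker T''(0)\le c$, and $T''$ has an invertible minor of order $r''$. By Cramer's rule, $\ker_{\cY}T''$ is then parametrized by the same $c$ arbitrary coordinates for every $\cY$. In particular $\ker_{\cX''}T''\to\ker_{\C e_3}T''$ is onto, and \eqref{eq:split} gives the result.
\mbox{}\qed

\section{Minimal realizations and lattices}\label{sec:lattices}

Let $R$ be a unique factorization domain with quotient field $F$. Let $\sH$ be of degree $n$, with a realization of dimension $N$ over $R$, and put
\[
\bH=(\mathbf h_{i+j})_{0\le i,j<N}.
\]
Let $\chi$ be the characteristic polynomial of the state matrix of this realization. By the Cayley--Hamilton theorem, the minors of a given order of $\bH$ and of the infinite Hankel matrix generate the same ideal. The {\it observability matrix} of any realization $(A,B,C)$ of $\sH$ will be the matrix with the $N$ block rows $C,CA,\ldots,CA^{N-1}$.

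We recall the lattice description of \cite{So}. Fix a minimal realization $(A,B,C)$ over $F$. By the state space isomorphism theorem \cite{KFA}, every other one is $(T^{-1}AT,T^{-1}B,CT)$ for a unique $T\in GL_n(F)$. Its entries are in $R$ if and only if $L=TR^n$ is $A$-invariant and lies between the $A$-invariant modules
\[
L_{\min}=\sum_{j\ge0}A^jBR^q,\qquad
L_{\max}=\{v\in F^n:CA^jv\in R^p\ \text{for all }j\ge0\}.
\]
So similarity classes of minimal realizations over $R$ correspond bijectively to free $A$-invariant modules between $L_{\min}$ and $L_{\max}$.

We have $CA^i\chi(A)A^jB=0$ for all $i,j$, and so $\chi(A)=0$. Only the indices $j<N$ are therefore needed in $L_{\min}$ and $L_{\max}$. We embed $F^n$ in $F^{Np}$ by the observability matrix of $(A,B,C)$. Then $L_{\min}$ is the column module of $\bH$, and $L_{\max}=FL_{\min}\cap R^{Np}$. The module $L$ of a minimal realization is the column module of its observability matrix.

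Let $g$ be the greatest common divisor of the minors of order $n$ of $\bH$. For a divisor $f$ of $g$, let $L_f$ be the set of $v\in R^{Np}$ such that
\begin{equation}\label{eq:Lf}
\begin{split}
&\text{the minors of order $n+1$ of $(\bH\ \ v)$ vanish, and}\\
&\text{the minors of order $n$ of $(\bH\ \ v)$ are divisible by $f$.}
\end{split}
\end{equation}
Divisors are always taken up to units. By the {\it divisor} of a matrix with $n$ columns we mean the greatest common divisor of its minors of order $n$. The divisor of a minimal realization is that of its observability matrix.

\begin{Pn}\label{pn:lattice}
Assume that the minors of order $n-1$ of $\bH$ have no common prime factor.\\
$(1)$ The divisor $f$ of a minimal realization divides $g$, and the module of the realization is $L_f$. In particular $f$ determines the similarity class.\\
$(2)$ Let $f$ divide $g$, and let $X$ be a matrix with $n$ columns, all in $L_f$. Then $f$ divides the divisor of $X$. If the two are equal, $X$ is the observability matrix of a minimal realization over $R$.
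\end{Pn}

{\bf Proof:} Let $\pi$ be a prime, and let $R_\pi$ be the corresponding discrete valuation ring. By hypothesis, the nonzero diagonal entries in the Smith form of $\bH$ over $R_\pi$ are $1,\ldots,1,g$. In the associated basis of $R_\pi^{Np}$,
\[
R_\pi L_{\max}=R_\pi^{n-1}\oplus R_\pi\oplus0,\qquad
R_\pi L_{\min}=R_\pi^{n-1}\oplus gR_\pi\oplus0 .
\]
The $R_\pi$-modules between these two are
\[
L_{f,\pi}=R_\pi^{n-1}\oplus fR_\pi\oplus0=R_\pi L_{\min}+fR_\pi L_{\max},\qquad f\mid g,
\]
and the last expression shows that they are $A$-invariant. For $v\in R_\pi L_{\max}$, the minors of order $n$ of $(\bH\ \ v)$ generate the same ideal as $g$ and the $n$-th coordinate of $v$. Hence $L_f=\bigcap_\pi L_{f,\pi}$. In the same basis one sees that a matrix with $n$ columns in $L_{f,\pi}$ has all its minors of order $n$ in $fR_\pi$, and that they generate $fR_\pi$ exactly when the columns form a basis of $L_{f,\pi}$.

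A free $R$-module $L$ is the intersection of the modules $R_\pi L$. If $L$ lies between $L_{\min}$ and $L_{\max}$ and a basis of $L$ has divisor $f$, the above gives $f\mid g$ and $R_\pi L=L_{f,\pi}$ for all $\pi$. This proves (1). The first claim in (2) holds at every prime. If $X$ has divisor $f$, its column module is free and equals $\bigcap_\pi L_{f,\pi}$. It is therefore $A$-invariant and lies between $L_{\min}$ and $L_{\max}$.
\mbox{}\qed\medskip

The next facts are standard for systems over rings (compare \cite{RS}). They show that the numbers in Theorems \ref{tm:three} and \ref{tm:universal} are optimal.

\begin{Pn}\label{pn:sharp}
$(1)$ If $\dim E\le2$, every rational function over $\sO(E)$ has a minimal realization.\\
$(2)$ If $p=1$ or $q=1$, every rational function over $\fR$ has a minimal realization.\\
$(3)$ The function \eqref{eq:koszul} has defect zero and no minimal realization over $\fR$.
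\end{Pn}

{\bf Proof:} The module $L_{\max}$ is the kernel of a matrix. Over a regular local ring of dimension at most two it is free, which gives (1). For (2) we work over a ring $R=\sO(\cX_k)$, and by transposition assume $q=1$. The eigenvalues of $A$ are roots of $\chi$, and $R$ is integrally closed, so the characteristic polynomial of $A$ has coefficients in $R$. Then $B,AB,\ldots,A^{n-1}B$ is a basis of $L_{\min}$.

In (3) we have $n=2$, and $z_1^2,z_2^2$ are among the minors, so $g=1$. A minimal realization would restrict to one over $\sO(\C^3)$. By Proposition \ref{pn:lattice}, $L_1=L_{\max}$ would be free of rank two. But it is isomorphic to the module of relations between $z_1,z_2,z_3$, which needs three generators.
\mbox{}\qed

\section{Transfer functions of defect at most one}\label{sec:one}

{\bf Proof of Theorem \ref{tm:three}:} By Lemma \ref{la:union}, $\sH$ has a realization over some $\sO(\cX_k)$. We use the notation of Section \ref{sec:lattices} for this ring. The minors of order $n-1$ of $\bH$ have no common prime factor in it, since they have no common non-invertible factor in $\fR$.

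Let $h$ be the product of all nonzero minors of $\bH$. For each of the finitely many divisors $f$ of $g$, write \eqref{eq:Lf} as a homogeneous linear system with a matrix $T_f$. The unknowns are $v$ and the quotients by $f$ of the minors of order $n$ which involve $v$. These quotients are determined by $v$, so the kernel of $T_f$ is identified with $L_f$. Let $E\subset\mathfrak s$ satisfy Theorem \ref{tm:primes} for $h$, and Theorem \ref{tm:kernels} for every $T_f$, with $\cX=\cX_k$. This is a generic condition, because $\mathfrak s$ is dense in $\cX_k$.

Let $l\ge k$. The prime factors of $h$ stay irreducible and non-associate in $\sO(\cX_l)$, because they do so after further restriction to $E$. Hence the divisors of $h$ in $\sO(\cX_k)$, in $\sO(\cX_l)$ and in $\sO(E)$ correspond bijectively, and greatest common divisors are preserved. In particular $\sH|_E$ has degree $n$, Proposition \ref{pn:lattice} applies over all these rings, and the role of $g$ on $E$ is played by $g|_E$.

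Consider a minimal realization over $\sO(\cX_l)$, with observability matrix $X$ and divisor $f$. We have $\bH=XY$, where $Y$ has $n$ rows and rank $n$. So every nonzero minor of order $n$ of $X$ divides $h$. It follows that the restricted realization has divisor $f|_E$. Any two minimal realizations over $\fR$ are defined over a common $\sO(\cX_l)$. If their restrictions are similar, they have the same divisor, and are similar by Proposition \ref{pn:lattice}. This proves injectivity. The same proposition shows that the number of classes is at most the number of divisors of $g$.

Now take a minimal realization of $\sH|_E$, with observability matrix $X_0$. Its divisor is $f|_E$ for some divisor $f$ of $g$. The columns of $X_0$ form a basis of $L_{f|_E}\cong\ker_ET_f$. By Theorem \ref{tm:kernels}, $X_0=X|_E$ for a matrix $X$ over $\sO(\cX_k)$ with columns in $L_f$. The divisor of $X$ has the form $ff'$, and its restriction divides the divisor $f|_E$ of $X_0$. So $f'|_E$ is a unit, and then $f'$ is a unit. By Proposition \ref{pn:lattice}, $X$ comes from a minimal realization over $\sO(\cX_k)$. Its restriction has divisor $f|_E$, and is similar to the given one. This proves surjectivity.

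Finally, suppose that $\sH$ has a formal realization of dimension $n$. Take $E$ spanned by finite sequences, so that formal series can be restricted to $E$. The finite polynomial system
\[
CA^jB=\mathbf h_j|_E,\qquad 0\le j<N+n,
\]
in which $A$ is $n\times n$, then has a solution in formal power series in three variables. Artin's theorem \cite{Ar} states that a finite system of analytic equations in finitely many variables which has a formal solution has a convergent one. For such a solution, the difference of the two sides has a realization of dimension $N+n$, so it vanishes for all $j$ by the Cayley--Hamilton theorem. Thus $\sH|_E$, and with it $\sH$, has a minimal realization.
\mbox{}\qed

\begin{Rk}
The proof shows that, for defect at most one, no regularity is lost: if $\sH$ has a realization over $\sO(\cX_k)$, every minimal realization over $\fR$ is similar to one over $\sO(\cX_k)$. It also gives the bijection for germs of holomorphic families of systems on any complex Banach space of dimension at least three, under the same hypothesis on the minors.
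\end{Rk}

\section{Polynomial equations and rank factorizations}\label{sec:equations}

From now on $x=z_1$, $y=z_2$, $w=z_3$, and $S$ is the ring of elements of $\fR$ which do not depend on $z_1,z_2$. Thus
\[
S[x,y]\subset\fR\subset S[[x,y]],\qquad\bigcap_kw^kS=0 .
\]
By \eqref{eq:growth}, the shift $z_j\mapsto z_{j+2}$ is an isomorphism of $\fR$ onto $S$. It is therefore enough to treat systems $\cP$ with coefficients in $S$. After adding unknowns for the constant $1$, for the coefficients and for partial products, we may assume that $\cP$ is {\it elementary}. This means that its equations, in the unknowns $s_1,\ldots,s_m$, have the forms
\begin{equation}\label{eq:elementary}
s_is_k=s_l\qquad\text{and}\qquad\sum_i\gamma_is_i=\gamma_0,
\end{equation}
with $\gamma_1,\ldots,\gamma_m\in S$ and $\gamma_0\in\{0,1\}$. This does not affect solvability in any commutative $S$-algebra.

Let $U_0$ be the free $S$-module with basis $\xi_i,\eta_i,\omega_i$ ($1\le i\le m$) and $\varepsilon_1,\varepsilon_2$. We make a list of pairs $(a_j,b_j)$, $1\le j\le J$, of elements of $U_0$. Each unknown $s_i$ contributes five pairs:
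\begin{equation}\label{eq:five}
\begin{gathered}
(\xi_i,\,w\varepsilon_1),\qquad(\eta_i,\,w\varepsilon_2),\qquad
(\xi_i+\eta_i,\,w\varepsilon_1+w\varepsilon_2),\\
(\xi_i+\omega_i,\,w\varepsilon_1),\qquad(\eta_i+\omega_i,\,w\varepsilon_2).
\end{gathered}
\end{equation}
Each equation \eqref{eq:elementary} contributes one pair, respectively
\begin{equation}\label{eq:two}
(\xi_i-\eta_l,\ \eta_k+w\varepsilon_1)\qquad\text{and}\qquad
\Bigl(\sum_i\gamma_i\xi_i+\gamma_0w\varepsilon_1,\ 0\Bigr).
\end{equation}
Let $U=U_0\oplus S\tau_1\oplus\cdots\oplus S\tau_J$, a free module of rank $r=3m+2+J$. Let
\[
V=V_1\oplus\cdots\oplus V_{2J}\oplus V_0,
\]
where $V_0=S^J$ and the other summands are $S^2$. Define $\phi:V\to U$ by
\[
\begin{aligned}
\phi(\lambda,\mu)&=\lambda a_j+\mu b_j&&\text{on }V_j,\quad 1\le j\le J,\\
\phi(\lambda,\mu)&=\lambda(a_j+\tau_j)+\mu b_j&&\text{on }V_{J+j},\quad 1\le j\le J,\\
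\phi(\lambda_1,\ldots,\lambda_J)&=w(\lambda_1\tau_1+\cdots+\lambda_J\tau_J)&&\text{on }V_0 .
\end{aligned}
\]
For a commutative $S$-algebra $R$ we write $RU$, $RV$, $RV_j$ for the modules obtained by extension of scalars. A submodule $K\subset U$ is {\it saturated} if $U/K$ is torsion-free.

\begin{La}\label{la:incidence}
$(1)$ Suppose that $\cP$ has a solution in a commutative $S$-algebra $R$. There are vectors $v_j=(1,\sigma_j)\in RV_j$, $1\le j\le2J$, such that $M=RV_0\oplus\bigoplus_jRv_j$ has a basis with the following property. The images under $\phi$ of $r-2$ of its elements form, with $\varepsilon_1,\varepsilon_2$, a basis of $RU$, and $\phi$ vanishes on the other $3J-r+2$ elements.\\
$(2)$ Suppose that there are submodules $M_j\subset V_j$, $1\le j\le2J$, such that $K=\phi(V_0)+\sum_j\phi(M_j)$ is saturated. Then $\cP$ has a solution in $S$.
\end{La}

{\bf Proof:} (1) Let $(s_i)$ be a solution. The vectors
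\[
\xi_i+s_iw\varepsilon_1,\qquad\eta_i+s_iw\varepsilon_2,\qquad\omega_i,\qquad\tau_j
\]
form, with $\varepsilon_1,\varepsilon_2$, a basis of $RU$. Let $K$ be their span. Put $\sigma_j=s_i$ if the $j$-th pair is one of \eqref{eq:five} or the first pair in \eqref{eq:two}, and $\sigma_j=0$ for a linear equation. Put $\sigma_{J+j}=\sigma_j$. The equations give $\phi(M)\subset K$. Consider the basis of $M$ formed by the $v_j$ and $v_{J+j}-v_j$ for $j\le J$, and the basis of $V_0$. We have $\phi(v_{J+j}-v_j)=\tau_j$. Together with the vectors $\phi(v_j)$ coming from the first, second and fourth pairs in \eqref{eq:five}, these form a basis of $K$. Subtracting suitable combinations of these $r-2$ basis elements from the remaining ones gives the claim.

(2) Since $w\tau_j\in K$, we have $\tau_j\in K$. So $K=K_0\oplus\bigoplus_jS\tau_j$, where $K_0$ is the projection of $K$ on $U_0$, and $K_0$ is saturated in $U_0$. It is generated by the vectors $\lambda a_j+\mu b_j$ with $(\lambda,\mu)\in M_j'$, where $M_j'=M_j+M_{J+j}$ is viewed in $S^2$. The $\tau_j$-coordinate of the relation $\tau_j\in K$ shows that $M_{J+j}$ contains a pair with $\lambda\equiv1$ modulo $w$, and so with $\lambda\ne0$. Hence, $F$ being the quotient field of $S$, there are $\sigma_j\in F$ such that
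\begin{equation}\label{eq:meet}
a_j+\sigma_jb_j\in FK_0,\qquad1\le j\le J.
\end{equation}

The $\varepsilon$-coordinates of all elements of $K_0$ are divisible by $w$. By saturation, an element of $K_0\cap(S\varepsilon_1+S\varepsilon_2)$ can be divided by $w$ indefinitely, so it is zero. Thus $FK_0$ is the graph of a linear map $\Lambda$, defined on a subspace of the span of the $\xi_i,\eta_i,\omega_i$, with values in $F\varepsilon_1+F\varepsilon_2$.

We now apply \eqref{eq:meet}. The first two pairs in \eqref{eq:five} give $\Lambda\xi_i=s_iw\varepsilon_1$ and $\Lambda\eta_i=s_i'w\varepsilon_2$ for some $s_i,s_i'\in F$. The third gives $s_i'=s_i$. The last two show that $\Lambda\omega_i$ is defined and lies in both $F\varepsilon_1$ and $F\varepsilon_2$, so $\Lambda\omega_i=0$. For the first pair in \eqref{eq:two} we get
\[
s_iw\varepsilon_1+(\sigma_js_k-s_l)w\varepsilon_2=\sigma_jw\varepsilon_1,
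\]
and hence $s_is_k=s_l$. The second pair gives $\sum_i\gamma_is_i=\gamma_0$. So $(s_i)$ solves $\cP$ in $F$.

Finally, $\omega_i\in FK_0$, and therefore $\omega_i\in K_0$. Only the last two pairs in \eqref{eq:five} involve $\omega_i$. The two corresponding modules $M_j'$ thus contain pairs $(\lambda,\mu)$ and $(\lambda',\mu')$ with $\lambda+\lambda'=1$. Since $K_0$ lies in the graph of $\Lambda$, we have $\mu=\lambda s_i$ and $\mu'=\lambda's_i$. Hence $s_i=\mu+\mu'\in S$.
\mbox{}\qed\medskip

Write the matrix of $\phi$ as $(\Phi\ \ \Psi)$, where $\Psi$ corresponds to $V_0$. Let $\Gamma={\rm diag}(I_2,2I_2,\ldots,2J\,I_2)$, and define
\[
\bG=\begin{pmatrix}
xI-y\Gamma&0&0&0\\
0&xI_J&yI_J&0\\
\Phi&\Psi&0&yI_r\\
-\Phi\Gamma&0&\Psi&-xI_r
\end{pmatrix},\qquad
\Xi=\begin{pmatrix}0\\ yI_J\\ -xI_J\\ -\Psi\end{pmatrix},
\]
\[
\Theta=\begin{pmatrix}\Phi&\Psi&-xI_r&-yI_r\end{pmatrix},\qquad n=5J+r .
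\]
The matrix $\bG$ has $n+r$ rows and $n+J$ columns, and
\begin{equation}\label{eq:complex}
\Theta\bG=0,\qquad\bG\Xi=0 .
\end{equation}
It contains the two $n\times n$ submatrices
\begin{equation}\label{eq:sub}
\begin{pmatrix}xI-y\Gamma&0&0\\0&yI_J&0\\ \Phi&0&yI_r\end{pmatrix},\qquad
\begin{pmatrix}xI-y\Gamma&0&0\\0&xI_J&0\\-\Phi\Gamma&0&-xI_r\end{pmatrix}.
\end{equation}
As $\Theta$ has rank $r$, the rank of $\bG$ is $n$. We say that $\bG$ {\it factors} over a ring if $\bG=XY$ there, with $X$ having $n$ columns.

\begin{Pn}\label{pn:factor}
$(1)$ If $\cP$ has a solution in a commutative $S[x,y]$-algebra $R$, then $\bG$ factors over $R$.\\
$(2)$ If $\bG$ factors over $S[[x,y]]$, then $\cP$ has a solution in $S$.
\end{Pn}

{\bf Proof:} For $v\in RV$ and $u\in RU$ define elements of $RV\oplus RU\oplus RU$ by
\[
\iota_x(v)=(xv,\phi v,0),\quad\iota_y(v)=(yv,0,\phi v),\quad\kappa(u)=(0,yu,-xu).
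\]
They satisfy
\begin{equation}\label{eq:kappa}
\kappa(\phi v)=y\,\iota_x(v)-x\,\iota_y(v).
\end{equation}
The columns of $\bG$ are the vectors $\iota_x(v)-j\iota_y(v)$ for $v$ in the basis of $V_j$ ($1\le j\le2J$), the vectors $\iota_x(v)$ and $\iota_y(v)$ for $v$ in the basis of $V_0$, and the vectors $\kappa(u)$ for $u$ in the basis of $U$.

(1) Take $M$ and its basis from Lemma \ref{la:incidence}. Let $L$ be generated by the following vectors:
\begin{itemize}
\item $\iota_x(v)$ and $\iota_y(v)$ for the first $r-2$ basis elements of $M$;
\item $(v,0,0)$ for the other $3J-r+2$ basis elements;
\item $\kappa(\varepsilon_1)$ and $\kappa(\varepsilon_2)$;
\item $\iota_x(v)-j\iota_y(v)$ for $v=(0,1)\in V_j$, $1\le j\le2J$.
\end{itemize}
Their number is $5J+r=n$. The module $L$ contains $\iota_x(M)$ and $\iota_y(M)$, and then $\kappa(RU)$ by \eqref{eq:kappa}. Since $v_j\in M$ and $(0,1)$ span $RV_j$, it contains all columns of $\bG$. So $\bG$ factors.

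(2) Let $R=S[[x,y]]$ and $\bG=XY$, and let $L$ be the column module of $X$. Since $\bG$ has rank $n$, the module $L$ is free of rank $n$ and $\Theta L=0$. It contains the columns of $\bG$. Put
\[
\widetilde M=\{v\in RV:\iota_x(v)\in L\ \text{and}\ \iota_y(v)\in L\}.
\]
We first show that $\widetilde M$ is the direct sum of its intersections with the $RV_j$. It contains $RV_0$. Let $\pi_j=x-jy$, a prime element of $R$. For $v\in RV_j$ with $j\ge1$, the vector $c=\iota_x(v)-j\iota_y(v)$ is in $L$, and \eqref{eq:kappa} gives
\[
\pi_j\iota_x(v)=xc-j\kappa(\phi v),\qquad\pi_j\iota_y(v)=yc-\kappa(\phi v).
\]
So $\widetilde M$ contains $\pi_jRV_j$. Now let $v\in\widetilde M$ have component $v^{(j)}$ in $RV_j$, and let $\pi_j'$ be the product of the $\pi_i$ with $1\le i\le2J$, $i\ne j$. Then $\pi_jv^{(j)}$ and $\pi_j'v^{(j)}$ are in $\widetilde M$. For $\beta=\iota_x(v^{(j)})$ or $\beta=\iota_y(v^{(j)})$ we can thus write $\pi_j\beta=X\alpha$ and $\pi_j'\beta=X\alpha'$. Then $\pi_j'\alpha=\pi_j\alpha'$. As $\pi_j$ does not divide $\pi_j'$, it divides $\alpha$, and so $\beta\in L$. Hence $v^{(j)}\in\widetilde M$.

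Setting $x=y=0$ in $\widetilde M$ therefore gives a module $V_0\oplus\bigoplus_jM_j$ with $M_j\subset V_j$. Let $K\subset U$ be its image under $\phi$. We claim that, for $u\in U$,
\begin{equation}\label{eq:claim}
u\in K\iff\kappa(u)\in xL+yL .
\end{equation}
If $u\in K$, then $u\equiv\phi v$ modulo $(x,y)$ for some $v\in\widetilde M$. The right side then follows from \eqref{eq:kappa} and $\kappa(RU)\subset L$. Conversely, let $\kappa(u)=y\beta-x\beta'$ with $\beta,\beta'\in L$. This says that
\[
y\bigl(\beta-(0,u,0)\bigr)=x\bigl(\beta'-(0,0,u)\bigr).
\]
So there is a vector $(v,u',u'')$ with
\[
\beta=(0,u,0)+x(v,u',u''),\qquad\beta'=(0,0,u)+y(v,u',u'').
\]
From $\Theta\beta=0$ we get $\phi v=u+xu'+yu''$. It follows that $\iota_x(v)=\beta+\kappa(u'')$ and $\iota_y(v)=\beta'-\kappa(u')$. Thus $v\in\widetilde M$ and $u\in K$.

By \eqref{eq:claim}, the $S$-module $U/K$ embeds in $L/(xL+yL)\cong S^n$. So $K$ is saturated, and Lemma \ref{la:incidence} applies.
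\mbox{}\qed

\section{Transfer functions of defect two}\label{sec:two}

We now close a constant feedback loop around $\z\bG$, and keep only two inputs and two outputs. Let $P$ be the plane spanned by the first two coordinate vectors.

\begin{Tm}\label{tm:construction}
Let $\cP$ be an elementary system over $S$, and let $n$ be as in Section \ref{sec:equations}. There is a $2\times2$ rational function $\sH$ over $\fR$ with the following properties.\\
$(1)$ It has a realization whose entries are integer linear combinations of $1,z_1,z_2,z_3$ and the coefficients of $\cP$.\\
$(2)$ Both $\sH$ and $\sH|_P$ have degree $n$, and $\sH$ has defect at most two.\\
$(3)$ If $\cP$ has a solution in a commutative $\fR$-algebra, then $\sH$ has a realization of dimension $n$ over that algebra.\\
$(4)$ If $\sH$ has a minimal realization over $\fR$, then $\cP$ has a solution in $S$.
\end{Tm}

{\bf Proof:} For constant matrices $Q,B_0,C_0$ of sizes $(n+J)\times(n+r)$, $(n+J)\times2$ and $2\times(n+r)$, let
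\[
\sH(\z)=\z\,C_0\bG(I-\z Q\bG)^{-1}B_0 .
\]
Let $W_c$ have the block columns $(Q\bG)^jB_0$, and $W_o$ the block rows $C_0(\bG Q)^j$, for $0\le j<n$. Then $W_o\bG W_c=(\mathbf h_{i+j})_{0\le i,j<n}$. The whole Hankel matrix factors through $\bG$ in the same way, so the degree is at most $n$.

We claim that $Q,B_0,C_0$ can be chosen with integer entries so that, at all but finitely many points of $P$,
\begin{equation}\label{eq:full}
\begin{pmatrix}W_c&\Xi\end{pmatrix}\ \text{is surjective and}\
\begin{pmatrix}W_o\\ \Theta\end{pmatrix}\ \text{is injective.}
\end{equation}
On $P$ all these matrices are polynomial in $x,y$. At a point $(x,y)\ne0$, the matrix $\Xi$ is injective and $\Theta$ is surjective. By \eqref{eq:complex}, $\bG$ induces a map $\overline G:{\rm coker}\,\Xi\to\ker\Theta$ between spaces of dimension $n$. By \eqref{eq:sub}, $\overline G$ is invertible off the lines $x=jy$, $1\le j\le2J$, and on these lines its kernel has dimension at most two. The first condition in \eqref{eq:full} says that the pair $(\overline A,\overline B)$ induced by $(Q\bG,B_0)$ on ${\rm coker}\,\Xi$ is controllable. This pair depends linearly on $(Q,B_0)$, and runs through all pairs such that $\overline A$ vanishes on $\ker\overline G$.

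Off the lines, all pairs occur, and the uncontrollable ones have codimension at least two. Indeed, they satisfy $\psi\overline A=\lambda\psi$ and $\psi\overline B=0$ for some row $\psi\ne0$ and some $\lambda\in\C$. These are $n+2$ independent linear conditions, depending on $n$ parameters. On the lines, the uncontrollable pairs have codimension at least one. Indeed, we can take $\overline A$ diagonalizable, with $0$ of multiplicity at most two and all other eigenvalues simple, and such a matrix is controllable with two inputs. The set of $((x,y),Q,B_0)$ where the first condition fails thus has dimension at most that of the space of pairs $(Q,B_0)$. Its fibers over a nonempty Zariski open set of such pairs are finite. The same argument applies, after transposition, to the second condition. A nonempty Zariski open set contains integer points, so the claim follows, and with it (1).

Where \eqref{eq:full} holds, $W_o\bG W_c$ has the same rank as $\bG$. So $\sH$ and $\sH|_P$ have degree $n$, and the minors of order $n-2$ of the Hankel matrix have finitely many common zeros in $P$. A non-invertible germ has infinitely many zeros in every neighborhood of $0$ in $P$. Hence these minors have no common non-invertible factor, which proves (2). For the same reason, the maximal minors of each matrix in \eqref{eq:full} have no common non-invertible factor.

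In the situation of (3), Proposition \ref{pn:factor} gives $\bG=XY$, and then $(YQX,YB_0,C_0X)$ is a realization of dimension $n$.

To prove (4), take $k$ so that $\bG$ and the minimal realization have entries in $R=\sO(\cX_k)$. The realization gives $W_o\bG W_c=X'Y'$ over $R$, where $X'$ has $n$ columns. Over the quotient field, write $\bG=XY$, where $X$ has $n$ columns. Then $(W_oX)(YW_c)$ and $X'Y'$ are two rank factorizations of the same matrix. Replacing $X,Y$ by $XT,T^{-1}Y$ for a suitable $T$, we may assume that $W_oX=X'$ and $YW_c=Y'$. Also $Y\Xi=0$ and $\Theta X=0$, by \eqref{eq:complex}. Thus $Y(W_c\ \ \Xi)$ has entries in $R$. By Cramer's rule, so has $fY$ for every maximal minor $f$ of $(W_c\ \ \Xi)$. These minors have no common prime factor in the unique factorization domain $R$, so $Y$ has entries in $R$. The same holds for $X$. Hence $\bG$ factors over $R\subset S[[x,y]]$, and Proposition \ref{pn:factor} applies.
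\mbox{}\qed\medskip

Theorem \ref{tm:universal} follows from parts (2), (3) and (4), and the reductions at the beginning of Section \ref{sec:equations}. As a first application, no fixed number of noises is enough at defect two, even for Gaussian coefficients.

\begin{Pn}
For every $d\geq1$ there is a system \eqref{eq:sys} with two inputs, two outputs and jointly Gaussian coefficients, of degree $n$ and defect at most two, which has a realization of dimension $n$ on every noise space of dimension at most $d$, but none over $\fR$.
\end{Pn}

{\bf Proof:} Put $t_i=z_{i+3}$, and consider the equation
\[
t_0^2s_0+\cdots+t_d^2s_d=t_0t_1\cdots t_d .
\]
It has no solution in power series, as the monomial on the right does not occur on the left. On a space $E$ of dimension at most $d$, one of the $t_i$ is a linear combination of the others. Substituting it on the right gives a solution in $\sO(E)$. The equation has an elementary form with coefficients $0,\pm1,t_i$. Theorem \ref{tm:construction} then gives a system whose entries are real affine functions of $z$, that is, Hermite transforms of jointly Gaussian variables.
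\mbox{}\qed\medskip

For Theorem \ref{tm:infinite} we need one equation which is solvable on all noise spaces. For $j\ge1$ put $u_j=z_{2j+1}$, $v_j=z_{2j+2}$ and $m_j=u_1v_1\cdots u_jv_j$. Let $m_0=1$, and
\[
h=\sum_{j\ge1}4^{-j^2}m_{j-1}\bigl(u_j^2u_{j+1}^3+v_j^2v_{j+1}^3\bigr),\qquad
b=\sum_{j\ge1}2^{-j^2}m_j^2u_{j+1}^3 .
\]
The monomials of $h$ have $\alpha!=12$, and the $j$-th monomial of $b$ has $\alpha!=6\cdot4^j$. So both series are Hermite transforms of elements of $\mathcal W$.

\begin{La}\label{la:divergent}
The equation
\begin{equation}\label{eq:divergent}
u_1^3s_1+v_1^3s_2+hs_3=b
\end{equation}
has a solution in formal power series, and a solution in $\sO(E)$ for every noise space $E$. It has no solution in $\fR$.
\end{La}

{\bf Proof:} Let $h_j$ be the sum of the terms of $h$ with index at least $j$, divided by $m_{j-1}$. Then $h_j\in\fR$, $h_1=h$, and
\[
h_j=4^{-j^2}\bigl(u_j^2u_{j+1}^3+v_j^2v_{j+1}^3\bigr)+u_jv_jh_{j+1}.
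\]
Let $\mathfrak a_j=(u_j^3,v_j^3,h_j)$, and let $\mathfrak m$ be the maximal ideal of $\fR$. Multiply the last identity by $v_j^2$, by $u_j^2$ and by $u_jv_j$. Modulo $u_j^3\mathfrak m+v_j^3\mathfrak m$, the right sides become nonzero constant multiples of
\[
u_j^2v_j^2u_{j+1}^3,\qquad u_j^2v_j^2v_{j+1}^3,\qquad u_j^2v_j^2h_{j+1}.
\]
Hence $u_j^2v_j^2\mathfrak a_{j+1}\subset\mathfrak m\mathfrak a_j$, and by induction $m_j^2u_{j+1}^3\in\mathfrak m^j\mathfrak a_1$. So the $j$-th term of $b$ is a combination of $u_1^3,v_1^3,h$ with coefficients of order at least $j$. Summing over $j$ gives a formal solution. Moreover, $b|_E$ belongs to $\mathfrak a_1\sO(E)$ modulo every power of the maximal ideal of $\sO(E)$. This local ring is Noetherian, so $b|_E\in\mathfrak a_1\sO(E)$ by Krull's intersection theorem.

Now take any formal solution, and compare the coefficients of $m_j^2u_{j+1}^3$ in \eqref{eq:divergent}. The only variable whose cube divides this monomial is $u_{j+1}$. So $u_1^3s_1$ and $v_1^3s_2$ do not contribute, and the only monomial of $h$ which does is $m_{j-1}u_j^2u_{j+1}^3$. It follows that the coefficient of $z^\alpha=m_{j-1}v_j^2$ in $s_3$ equals $2^{j^2}$. But $(2\N)^\alpha\le(4j+4)^{2j}$ for this $\alpha$, so \eqref{eq:growth} fails for all $c$ and $k$.
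\mbox{}\qed\medskip

{\bf Proof of Theorem \ref{tm:infinite}:} Equation \eqref{eq:divergent} has the elementary form
\[
s_4=1,\qquad u_1^3s_1+v_1^3s_2+hs_3-bs_4=0 .
\]
Let $\sH$ be given by Theorem \ref{tm:construction}. By part (1) of that theorem, it is the transfer function of a system with coefficients in $\mathcal W$. By part (3) and Lemma \ref{la:divergent}, it has realizations of dimension $n$ over every $\sO(E)$ and over the formal power series. If $E\supset P$, then $\sH|_E$ has degree $n$ by part (2), so the realization over $\sO(E)$ is minimal. By part (4) and Lemma \ref{la:divergent}, there is no realization of dimension $n$ over $\fR$. Finally, the defect is at most two, and the last statement of Theorem \ref{tm:three} shows that it cannot be smaller.
\mbox{}\qed

\end{document}
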